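# The asymptotic behavior of the two-block proximal Gibbs sampler with an improper target

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ and $g$ be proper lower semicontinuous convex functions on a Euclidean space such that $\Phi(x,y)=f(x)+g(y)+\|x-y\|^2/(2\gamma)$ is bounded below. The two-block Gibbs sampler for $e^{-\Phi}$ is studied without assuming that $e^{-\Phi}$ is integrable. Its law after $n$ sweeps from $x_0\in\operatorname{dom}f$ stays within bounded relative entropy of the density proportional to $\exp(-\Phi(x,y)-\|x-x_0\|^2/(4\gamma n))$. The total variation distance between the two tends to zero if and only if every tangent measure of the target at infinity is homogeneous. This holds when $f$ and $g$ are definable in an o-minimal structure. Every definable statistic then converges in distribution on the extended real line, and the gap between the blocks converges in total variation. Without definability, the gap can fail to converge in distribution for a plane and a convex set in $\mathbb R^3$. As an application, the flat-prior Albert–Chib sampler for full-rank probit regression asymptotically produces the posterior under Zellner's prior with parameter $2n$, even for separated data.

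**2020 Mathematics Subject Classification:** 60J22, 60F05, 62F15, 90C25.

**Keywords:** Alternating minimization, Gibbs sampler, Harnack inequality, improper posterior, local limit theorem, o-minimal structure, proximity operator.

## 1 Introduction

In this paper, $\mathcal H$ is a Euclidean space of dimension $d\ge1$ and $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions on it. We fix $f,g\in\Gamma_0(\mathcal H)$ and $\gamma>0$, set

$$\Phi(x,y)=f(x)+g(y)+\frac1{2\gamma}\|x-y\|^2,\tag{1}$$

and always assume that

$$\varphi=\inf\Phi>-\infty.\tag{2}$$

Sharpening work of Acker and Prestel [1], Bauschke, Combettes, and Reich [4, Theorem 4.6] showed that the iteration

$$y_n=\operatorname{prox}_{\gamma g}x_n,\qquad x_{n+1}=\operatorname{prox}_{\gamma f}y_n\tag{3}$$

is informative even when $\Phi$ has no minimizer. The iterates then go to infinity, but the gap $y_n-x_n$ converges to $\gamma w^*$, where $w^*$ solves the dual problem.

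We ask the same question with sampling in place of minimization. Define the *proximal kernel* of $f$ by

$$S_f(y,dx)\propto\exp\Big(-f(x)-\frac{\|x-y\|^2}{2\gamma}\Big)dx,\tag{4}$$

where $dx$ is Lebesgue measure on the affine hull of $\operatorname{dom}f$. For $x_0\in\operatorname{dom}f$, consider the chain

$$X_0=x_0\quad\text{and}\quad(\forall n\in\mathbb N)\quad Y_n\sim S_g(X_n,\cdot),\quad X_{n+1}\sim S_f(Y_n,\cdot).\tag{5}$$

This is the Gibbs sampler for $\pi=e^{-\Phi}dx\,dy$. It includes the proximal sampler [6, 15], for which $g=0$, the split Gibbs sampler [20] with convex potentials, and the probit sampler of Albert and Chib [2].

The chain is well defined even if $\pi$ is *improper*, i.e., has infinite mass. It is then not positive recurrent, although its output may look reasonable [10]. Whether identifiable quantities can still be estimated from an improper Gibbs sampler has been discussed since the 1990s; see [5, 8, 11, 17]. The positive results known to us rest on an exact invariance of the target or on the Markov property of a subchain. Neither is available in general for (5).

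Our answer is that the running time acts as a Gaussian prior. Let $\rho_n$ be the law of $(X_n,Y_n)$ and, for $t>0$, define the probability measure

$$\pi_t=\frac1{Z(t)}\exp\Big(-\frac{\|x-x_0\|^2}{4\gamma t}\Big)\pi.\tag{6}$$

Under (2), we prove the following.

- The relative entropy $D(\rho_n\|\pi_n)$ has an explicit bound independent of $n$ (Theorem 3.7).
- $\|\rho_n-\pi_n\|_{\rm TV}\to0$ if and only if all tangent measures of $\pi$ at infinity are homogeneous (Theorem 3.8).
- If $f$ and $g$ are definable in an o-minimal structure, this condition holds. Every definable statistic then has a limit law, possibly with mass at infinity, and $Y_n-X_n$ converges in total variation (Theorem 4.1).
- For general convex data, $Y_n-X_n$ need not converge in distribution (Theorem 4.3). Thus the dual convergence in [4] does not carry over to sampling without an additional hypothesis.

Section 2 collects facts on proximal kernels, and section 3 compares $\rho_n$ with $\pi_n$. Section 4 treats limit laws, Monte Carlo averages, and probit regression.

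## 2 Auxiliary results

Integrals in $x$ and $y$ are taken over $\operatorname{aff}\operatorname{dom}f$ and $\operatorname{aff}\operatorname{dom}g$, respectively; on a single point, Lebesgue measure means the unit mass. The product of these two affine spaces is denoted by $L$. We set

$$\Delta=\min_y\Phi(x_0,y)-\varphi .$$

**Fact 2.1** [4, Definition 4.2] *There is a unique $w^*$ with $f^*(w^*)+g^*(-w^*)+\gamma\|w^*\|^2/2=-\varphi$. Consequently,*

$$\Phi(x,y)-\varphi=\tilde f(x)+\tilde g(y)+\frac1{2\gamma}\|y-x-\gamma w^*\|^2,\tag{7}$$

*where $\tilde f=f-\langle\cdot\mid w^*\rangle+f^*(w^*)\ge0$ and $\tilde g=g+\langle\cdot\mid w^*\rangle+g^*(-w^*)\ge0$.*

Pass to the variables $(x-x_0)/\sqrt\gamma$ and $(y-x_0-\gamma w^*)/\sqrt\gamma$. By (7), this reduces (5) to the case

$$\gamma=1,\quad x_0=0,\quad w^*=0,\quad\varphi=0,\quad f\ge0,\quad g\ge0.\tag{8}$$

Definitions and theorems are stated in the original variables. Auxiliary statements and proofs use (8), unless we indicate otherwise. We put $b=\operatorname{prox}_g0$, so that $\Phi(0,b)=\Delta$.

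**Fact 2.2** *Let $h\in\Gamma_0(\mathcal H)$, let $y,y'\in\mathcal H$, and set $\Lambda_h(y)=\log\int e^{\langle x\mid y\rangle-h(x)-\|x\|^2/2}dx$.*

- (i) *There are $X\sim S_h(y,\cdot)$ and $X'\sim S_h(y',\cdot)$ with $\|X-X'\|\le\|y-y'\|$ almost surely.*
- (ii) *The mean and covariance of $S_h(y,\cdot)$ are $\nabla\Lambda_h(y)$ and $\nabla^2\Lambda_h(y)$. Moreover, $0\preceq\nabla^2\Lambda_h\preceq\operatorname{Id}$, and $\nabla^3\Lambda_h$ is bounded.*
- (iii) *For $s>1$, the density of $S_h(y',\cdot)$ with respect to $S_h(y,\cdot)$ has $L^s$ norm at most $e^{(s-1)\|y-y'\|^2/2}$.*
- (iv) *If $a\in\operatorname{dom}h$ and $X\sim S_h(y,\cdot)$, then*

$$\mathbb E\big[h(X)+\tfrac12\|X-y\|^2+\tfrac12\|X-a\|^2\big]\le h(a)+\tfrac12\|a-y\|^2+d.\tag{9}$$

*Proof.* These properties are known (see [14] for (i)); we include the short arguments.

(i): After projecting $y$ and $y'$, we may work in $\operatorname{aff}\operatorname{dom}h$. Suppose first that $\nabla h$ is Lipschitz. Solve $dX=-(\nabla h(X)+X-y)dt+\sqrt2\,dB$ and its analogue for $y'$, with the same starting point and Brownian motion. By monotonicity, their difference $\delta$ satisfies $(\|\delta\|^2)'\le-2\|\delta\|^2+2\|\delta\|\,\|y-y'\|$. Hence $\|\delta\|\le\|y-y'\|$ at all times, and a weak limit as $t\to\infty$ gives the coupling. For general $h$, take a second weak limit along its Moreau envelopes.

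(ii): The derivatives of $\Lambda_h$ are the cumulants, and $\nabla\Lambda_h$ is nonexpansive by (i). Thus $\mathbb Ee^{\langle\theta\mid X-\mathbb EX\rangle}\le e^{\|\theta\|^2/2}$, which bounds the third central moments.

(iii): With $\delta=y'-y$, the logarithm of the $s$th moment of the density is $\Lambda_h(y+s\delta)-s\Lambda_h(y+\delta)+(s-1)\Lambda_h(y)$. By (ii), this is at most $s(s-1)\|\delta\|^2/2$.

(iv): Set $\psi=h+\|\cdot-y\|^2/2$. Strong convexity and the substitution $x\mapsto x+\varepsilon(a-x)$ in $\int e^{-\psi}$ give

$$\mathbb E\exp\Big(\varepsilon\big[\psi(X)-\psi(a)+\tfrac{1-\varepsilon}2\|X-a\|^2\big]\Big)\le(1-\varepsilon)^{-d}.$$

Apply Jensen's inequality and let $\varepsilon\downarrow0$. $\square$

The next lemma is a discrete form of Wang's Harnack inequality [21]. Its proof follows the shifted composition method of Altschuler and Chewi [3].

**Lemma 2.3** *Let $Q$ be a product of $k\ge1$ proximal kernels, let $s,q>1$ be conjugate exponents, and let $u\ge0$ be measurable. Then, for all $x,x'\in\mathcal H$,*

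$$Qu(x')\le e^{(s-1)\|x-x'\|^2/(2k)}\,\big(Q(u^q)(x)\big)^{1/q}.\tag{10}$$

*If $Q(u^2)(x)<\infty$, then also*

$$|Qu(x')-Qu(x)|^2\le\big(e^{\|x-x'\|^2/k}-1\big)\,Q(u^2)(x).\tag{11}$$

*Proof.* For $k=1$, (10) follows from Fact 2.2(iii) and Hölder's inequality. For $k>1$, write $Q=S_hQ'$, $r=\|x-x'\|$, and $x''=x+(x'-x)/k$. Couple $S_h(x',\cdot)$ and $S_h(x'',\cdot)$ within distance $(k-1)r/k$. The induction hypothesis gives

$$Qu(x')\le e^{(s-1)(k-1)r^2/(2k^2)}\,S_h\big[(Q'(u^q))^{1/q}\big](x'').$$

By the case $k=1$, the last factor is at most $e^{(s-1)r^2/(2k^2)}(Q(u^q)(x))^{1/q}$. This proves (10).

For $s=2$, (10) says that the density of $Q(x',\cdot)$ with respect to $Q(x,\cdot)$ has variance at most $e^{r^2/k}-1$. This yields (11). $\square$

Finally, fix an o-minimal expansion of the real field. A function in $\Gamma_0(\mathcal H)$ is called *definable* if its epigraph is definable, with parameters. Semialgebraic functions are always definable, and the structure may be chosen to contain $\exp$ and $\log$ [22].

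**Fact 2.4** [7, Chapters 3 and 6] *Every definable function on $]0,+\infty[$ has a limit in $[-\infty,+\infty]$ at $+\infty$. Every definable family of nonempty sets has a definable selection.*

## 3 The composition of two proximal kernels

### 3.1 Regularized targets and tangent measures

Let $m$ be the first marginal of $\pi$, and let $T=S_gS_f$ be the transition operator of $(X_n)$. The two kernels are conditional expectations under $\pi$ and are adjoint to each other. Hence $m$ is invariant, and $T$ is self-adjoint on $L^2(m)$ with $0\preceq T\preceq\operatorname{Id}$. The measure

$$\Pi(dx,dy,dx')=\pi(dx,dy)S_f(y,dx')$$

is symmetric in $x$ and $x'$. Constants denoted by $C$ do not depend on $n$.

**Proposition 3.1** *Set $M=4^de^{\Delta/2}$. The following hold.*

- (i) *For every $t>0$,*

$$\int\exp\Big(\frac\Phi2+\frac{\|x\|^2}{8t}\Big)d\pi_t\le M\quad\text{and}\quad Z(t)\le Z(2t)\le MZ(t).\tag{12}$$

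- (ii) *The chain started at any $x\in\mathcal H$ satisfies*

$$\mathbb E_x\|X_n\|^2\le\|x\|^2+2n(\Delta+2d).\tag{13}$$

- (iii) *Replacing $\|x\|^2$ in the definition of $\pi_n$ by $\|y\|^2$, or by $\|x-a\|^2$ with $a$ fixed, and renormalizing changes $\pi_n$ by $o(1)$ in total variation.*
- (iv) *Fix $R\ge1$ and $k\ge0$. Set $r=\|x-y\|+\|x'-y\|$ and $G=\{\min(\|x\|,\|y\|,\|x'\|)\le R\sqrt n\}$. Then, for $n\ge1$,*

$$\int_Gr^k\,d\Pi\le CZ(n).\tag{14}$$

*Proof.* (i): Set $\Psi_t=\Phi+\|x\|^2/(4t)$ and $z_0=(0,b)$. Convexity gives $e^{-\Psi_t(z)/2}\le e^{\Delta/2}e^{-\Psi_t((z+z_0)/2)}$. Since $\dim L\le2d$, integration yields $\int e^{-\Psi_t/2}\le MZ(t)$. This is the first assertion. The second follows from $\Psi_t/2\le\Psi_{2t}\le\Psi_t$.

(ii): Apply (9) to $g$ with $a=b$ and to $f$ with $a=0$. Dropping nonnegative terms, we get

$$\mathbb E\big[\|Y_n-X_n\|^2+\|Y_n-b\|^2\big]\le2g(b)+\mathbb E\|b-X_n\|^2+2d$$

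and

$$\mathbb E\|X_{n+1}\|^2\le2f(0)+\mathbb E\|Y_n\|^2+2d.$$

By induction, all these moments are finite. Add the two inequalities and use

$$\|Y_n\|^2+\|b-X_n\|^2\le\|b\|^2+\|Y_n-b\|^2+\|Y_n-X_n\|^2+\|X_n\|^2.$$

The result is $\mathbb E\|X_{n+1}\|^2\le\mathbb E\|X_n\|^2+2(\Delta+2d)$.

(iii): Either change multiplies the density by $e^{q_n}$, where $|q_n|\le Cn^{-1/2}(1+\Phi+\|x\|^2/n)$. By (12), $\int|e^{q_n}-1|\,d\pi_n\to0$.

(iv): On $G$ we have $\|y\|\le R\sqrt n+r$, so $1_Gr^k\le Ce^{-\|y\|^2/(128n)+r^2/32}$. Also $2e^{r^2/32}\le e^{\|x-y\|^2/8}+e^{\|x'-y\|^2/8}$ and $\|y\|^2\ge\|x\|^2/2-\|x-y\|^2$. By symmetry, the integral is at most

$$C\int e^{-\|x\|^2/(256n)+\|x-y\|^2/4}\,d\pi\le CMZ(64n).$$

Now use the second part of (12). $\square$

Let $F_f(y)$ and $F_g(x)$ be the normalizing constants of $S_f(y,\cdot)$ and $S_g(x,\cdot)$. The density of $T(x,\cdot)$ with respect to $m$ is

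$$p_1(x,z)=\frac1{F_g(x)F_g(z)}\int\frac{e^{-g(y)-\|x-y\|^2/2-\|z-y\|^2/2}}{F_f(y)}\,dy.$$

Its iterates $p_k$ are defined and symmetric on all of $\mathcal H^2$, and they satisfy the Chapman–Kolmogorov identity. Note that $d\rho_k/d\pi=p_k(0,x)$ for $k\ge1$.

**Proposition 3.2** *For conjugate exponents $s,q>1$, $k\ge1$, and $x\in\mathcal H$,*

$$\|p_k(x,\cdot)\|_{L^s(m)}^q\int e^{-s\|x-z\|^2/(4k)}m(dz)\le1.\tag{15}$$

*Fix $R\ge1$. For large $n$, all integers $k\in[n/R,Rn]$, and all $x,x',z$ of norm at most $R\sqrt n$,*

$$\begin{gathered}p_k(x,z)\le\frac C{Z(n)},\qquad|p_{k+1}(x,z)-p_k(x,z)|\le\frac C{nZ(n)},\\ |p_k(x',z)-p_k(x,z)|\le\frac{C\|x-x'\|}{\sqrt n\,Z(n)}.\end{gathered}\tag{16}$$

*Proof.* By (10), $(T^ku(x))^qe^{-s\|x-z\|^2/(4k)}\le T^k(u^q)(z)$. Integrating in $z$ against $m$ and using duality, we obtain (15).

The integral in (15) is at least $e^{-s\|x\|^2/(2k)}Z(k/(2s))$. Hence, by (12), whenever $j$ is comparable to $n$ and $\|x\|\le R\sqrt n$,

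$$\|p_j(x,\cdot)\|_2\le CZ(n)^{-1/2}\quad\text{and}\quad\|p_j(x,\cdot)\|_3\le CZ(n)^{-2/3}.$$

Write $k=i+j$ with $i=\lfloor k/2\rfloor$. The first estimate in (16) follows from the Cauchy–Schwarz inequality. For the third, apply (11) to $Q=T^i$ and $u=p_j(\cdot,z)$, noting that

$$T^i(u^2)(x)\le\|p_i(x,\cdot)\|_3\|u\|_3^2\le CZ(n)^{-2}.$$

For the second, write $k=2j+l$ with $j=\lfloor k/3\rfloor$. The difference equals $\langle p_j(x,\cdot)\mid(T^{l+1}-T^l)p_j(z,\cdot)\rangle_{L^2(m)}$, and $\|T^{l+1}-T^l\|\le1/(l+1)$ by the spectral theorem. $\square$

**Definition 3.3** *Let $\mu_t$ be the image of $\pi/Z(t)$ under $(x,y)\mapsto(x-x_0)/\sqrt{\gamma t}$. A* tangent measure *of $\pi$ at infinity is a vague limit of $\mu_n$ along a sequence of integers tending to infinity. It is* homogeneous *if, for some $\kappa\ge0$, $\mu(\lambda A)=\lambda^\kappa\mu(A)$ for all $\lambda>0$ and all Borel sets $A$. We also set*

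$$K=\{v\in\mathcal H\mid(\forall x,y)\ \ \Phi(x+v,y+v)\le\Phi(x,y)\}\quad\text{and}\quad E=\operatorname{span}K.\tag{17}$$

The law of $(x-x_0)/\sqrt{\gamma t}$ under $\pi_t$ is $e^{-\|\xi\|^2/4}\mu_t(d\xi)$. By (12), vague convergence of $\mu_t$ is equivalent to weak convergence of these laws.

**Proposition 3.4** *The following hold.*

- (i) *If $s_j\to+\infty$, $x_j/s_j\to v$, and $\Phi(x_j,y_j)/s_j\to0$, then $v\in K$.*
- (ii) *$K$ is a closed convex cone, and $f(\cdot+v)\le f$ and $g(\cdot+v)\le g$ for $v\in K$. If $\pi$ is improper, then $K\ne\{0\}$.*
- (iii) *The family $(\mu_t)$ is vaguely relatively compact. Along a vaguely convergent sequence, the integrals of $e^{-\lambda\|\xi\|^2}$ converge to that of the limit, for every $\lambda>0$.*
- (iv) *Every tangent measure is supported in $K$.*

*Proof.* (i): Since $\|x_j-y_j\|^2\le2\Phi(x_j,y_j)$, also $y_j/s_j\to v$. For $s\ge0$ and $x\in\operatorname{dom}f$,

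$$f(x+sv)\le\liminf f\big((1-s/s_j)x+(s/s_j)x_j\big)\le f(x).$$

The same holds for $g$.

(ii): For $v\in K$, apply the preceding argument to $(jv,b+jv)$ with $s_j=j$. It shows that $K$ is the set of directions along which both $f$ and $g$ are nonincreasing, and this set is a closed convex cone. If $K=\{0\}$, then $\Phi$ has bounded sublevel sets by (i). It therefore grows at least linearly, and $\pi$ is finite.

(iii): By (12), $\int e^{-\lambda\|\xi\|^2}d\mu_t=Z(t/(4\lambda))/Z(t)$ is bounded in $t$ for each $\lambda>0$. Both claims follow.

(iv): By (12), $\pi\{\|x\|\le R\sqrt n,\ \Phi>n^{1/4}\}=o(Z(n))$. Each point in the support of a tangent measure is therefore a subsequential limit of points $x_n/\sqrt n$ with $\Phi(x_n,y_n)\le n^{1/4}$. Apply (i). $\square$

The main difficulty is to identify the large-scale limit of $T$, since $f$ and $g$ are not smooth and $m$ may collapse onto a subspace after rescaling. The key observation is that the drift of the chain in each direction of $K$ has a sign.

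Write $u^{(n)}=u(\cdot/\sqrt n)$. If $u$ is bounded with bounded support and $w$ is Lipschitz, then (14) and symmetry allow us to define

$$\mathcal E(u,w)=\int u\,(w-Tw)\,dm=\frac12\int\big(u(x)-u(x')\big)\big(w(x)-w(x')\big)\,d\Pi.\tag{18}$$

Call $\psi\in C_c^\infty(\mathcal H)$ *admissible* if $\nabla\psi(\xi)\in E$ for every $\xi\in E$. Radial test functions are admissible, and every function in $C_c^\infty(E)$ has an admissible extension.

**Proposition 3.5** *Suppose that $\mu_n\to\mu$ along a sequence $n\to\infty$, and let $\psi$ be admissible. There is a finite signed measure $\sigma_\psi$, supported in $\operatorname{supp}\psi\cap\operatorname{supp}\mu$, such that*

$$(\forall u\in C^\infty(\mathcal H))\quad\int\langle\nabla u\mid\nabla\psi\rangle\,d\mu=-\int u\,d\sigma_\psi.\tag{19}$$

*If the functions $u_n$ are equi-Lipschitz, are supported in a fixed ball, and converge uniformly to $u$, then, along the same sequence,*

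$$B_n(u_n):=\frac n{Z(n)}\,\mathcal E\big(u_n^{(n)},\psi^{(n)}\big)\to-\int u\,d\sigma_\psi.\tag{20}$$

*Proof.* Choose $R$ so that all the supports lie in the ball of radius $R-1$. Write $\xi=x/\sqrt n$, $\xi'=x'/\sqrt n$, and $\ell_v=\langle\cdot\mid v\rangle$.

*Step 1: the drift.* Let $v\in K$. The substitution $x\mapsto x+sv$ shows that $F_f$ is nondecreasing along $v$. Hence

$$\beta_f(y):=\langle\nabla\Lambda_f(y)-y\mid v\rangle=\partial_v\log F_f(y)\ge0.$$

Likewise $\beta_g\ge0$, and $T\ell_v-\ell_v=\beta_g+S_g\beta_f$. Take a smooth cutoff $\chi\ge0$ equal to $1$ on the ball of radius $R$. By (14), $|\mathcal E(\chi^{(n)},\ell_v)|\le CZ(n)/\sqrt n$. Since the drift is nonnegative, we deduce that

$$\int_{\|\xi\|\le R}\beta_f(y)\,d\pi\le\int_{\|\xi\|\le R}|T\ell_v-\ell_v|\,dm\le\frac{CZ(n)}{\sqrt n}.\tag{21}$$

The function $\beta_f$ is nonnegative on $\mathcal H$ and has a bounded Hessian by Fact 2.2(ii). Taylor's formula therefore gives $\|\nabla\beta_f\|^2\le C\beta_f$. As $\nabla\beta_f=(\nabla^2\Lambda_f)v-v$, (21) and the Cauchy–Schwarz inequality yield

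$$\int_{\|\xi\|\le R}\|\nabla^2\Lambda_f(y)v-v\|\,d\pi=o(Z(n)).\tag{22}$$

For bounded $w$ supported in the ball of radius $R$, (21) also gives

$$\sqrt n\,|\mathcal E(w^{(n)},\ell_v)|\le C\|w\|_\infty Z(n).\tag{23}$$

By linearity, (22) and (23) hold for every $v\in E$.

*Step 2: smooth functions.* Let $(e_i)$ be an orthonormal basis of $E$ and write $\nabla\psi=\sum_i(\partial_i\psi)e_i+\nabla_\perp\psi$. The field $\nabla_\perp\psi$ vanishes on $\operatorname{supp}\mu$, so

$$\int\|\nabla_\perp\psi\|^2d\mu_n\to0.\tag{24}$$

Let $u$ be smooth and supported in the ball of radius $R$. Expand both differences in (18) at $y/\sqrt n$, integrate out $x$ and $x'$, and then replace $y/\sqrt n$ by $\xi$. The errors are controlled by (14), and we obtain

$$B_n(u)=\frac1{Z(n)}\int\langle\nabla u(\xi)\mid\nabla^2\Lambda_f(y)\nabla\psi(\xi)\rangle\,d\pi+O(n^{-1/2}).$$

By (22) and (24), $B_n(u)\to\int\langle\nabla u\mid\nabla\psi\rangle\,d\mu$.

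*Step 3: Lipschitz functions.* Let $u$ be Lipschitz and supported in the same ball. Expanding only $\psi$, and using (14) and (24), we get

$$B_n(u)=\frac{\sqrt n}{2Z(n)}\sum_i\int\big(u(\xi)-u(\xi')\big)\partial_i\psi(\xi)\,\langle x-x'\mid e_i\rangle\,d\Pi+o(1)\operatorname{Lip}(u),$$

with $o(1)$ uniform in $u$. Now

$$\big(u(\xi)-u(\xi')\big)\partial_i\psi(\xi)=\big[(u\partial_i\psi)(\xi)-(u\partial_i\psi)(\xi')\big]-u(\xi')\big[\partial_i\psi(\xi)-\partial_i\psi(\xi')\big].$$

Estimate the contribution of the first term by (23), and that of the second by (14). This gives

$$|B_n(u)|\le C\|u\|_\infty+o(1)\operatorname{Lip}(u).\tag{25}$$

By Step 2 and (25), the left side of (19) is a distribution of order zero. Its support lies in $\operatorname{supp}\psi\cap\operatorname{supp}\mu$, which proves the existence of $\sigma_\psi$. To obtain (20), mollify the limit $u$ to a smooth $\tilde u$, apply Step 2 to $\tilde u$ and (25) to $u_n-\tilde u$, and let $\tilde u\to u$ uniformly. $\square$

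**Proposition 3.6** *Suppose that $\mu_n\to\mu$ along a sequence $n\to\infty$. Along a subsequence, the functions*

$$H_n(t,\xi)=Z(n)\,p_{\lfloor nt\rfloor}(0,\sqrt n\,\xi)$$

*converge locally uniformly on $]0,+\infty[\times\mathcal H$ to a continuous function $h_t(\xi)$. Each $h_t\mu$ is a probability measure, and*

$$\int\|\xi\|^2h_t\,d\mu\le2t(\Delta+2d),\qquad\int h_t^2\,d\mu\le h_{2t}(0).\tag{26}$$

*For every admissible $\psi$,*

$$\frac d{dt}\int\psi h_t\,d\mu=\int h_t\,d\sigma_\psi.\tag{27}$$

*Proof.* The convergence follows from (16) and the Arzelà–Ascoli theorem, after linear interpolation in $t$. The measure $H_n(t,\cdot)\mu_n$ is the law of $X_{\lfloor nt\rfloor}/\sqrt n$, so (13) gives tightness and the first part of (26). The second part follows from $\int p_k(0,\cdot)^2dm=p_{2k}(0,0)$.

Choose a smooth cutoff $0\le\chi\le1$ equal to $1$ within distance $1$ of $\operatorname{supp}\psi$. For $k$ comparable to $n$,

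$$\mathbb E\psi^{(n)}(X_{k+1})-\mathbb E\psi^{(n)}(X_k)=-\frac1nB_n\big(\chi H_n(k/n,\cdot)\big)+\int p_k(0,\cdot)(1-\chi^{(n)})\,T\psi^{(n)}\,dm.$$

The last integral involves only jumps of length at least $\sqrt n$ that end in $\sqrt n\operatorname{supp}\psi$. By (14) with exponent $6$, these have $\Pi$-measure at most $CZ(n)n^{-3}$. Since $\|p_k(0,\cdot)\|_2^2\le C/Z(n)$, the integral is $O(n^{-3/2})$.

Sum over $\lfloor ns\rfloor\le k<\lfloor nt\rfloor$, where $0<s<t$. By (20), (25), and dominated convergence, we obtain the integrated form of (27). Its integrand is continuous in time, so (27) follows. $\square$

### 3.2 Asymptotic behavior

The first theorem needs no hypothesis beyond (2).

**Theorem 3.7** *Let $f,g\in\Gamma_0(\mathcal H)$ satisfy (2), let $x_0\in\operatorname{dom}f$, and consider (5).*

- (i) *$D(\rho_n\|\pi_n)\le\Delta+3d$ for every $n\ge1$.*
- (ii) *$\mathbb E\|Y_n-X_n-\gamma w^*\|^2\le6\gamma(\Delta+3d)$ for every $n\ge1$.*
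- (iii) *If $\pi$ is improper, the laws of $\|X_n-x_0\|/\sqrt n$, $n\ge1$, are tight in $]0,+\infty[$.*
- (iv) *If $B$ is a bounded Borel set with $m(B)>0$, then $Z(n)\mathbb P(X_n\in B)$ lies between two positive constants for large $n$. Hence the expected number of visits to $B$ is infinite if and only if $\sum_{n\ge1}1/Z(n)=+\infty$.*

*Proof.* (i): By Jensen's inequality and (15),

$$\mathbb E\log p_n(0,X_n)\le\log\|p_n(0,\cdot)\|_2^2\le-\log Z(n/2).$$

Therefore (12) and (13) give

$$D(\rho_n\|\pi_n)=\mathbb E\log p_n(0,X_n)+\log Z(n)+\frac{\mathbb E\|X_n\|^2}{4n}\le\log M+\frac\Delta2+d\le\Delta+3d.$$

(ii): The variational formula for entropy and (12) give $\mathbb E\Phi(X_n,Y_n)/2\le D(\rho_n\|\pi_n)+\log M\le\frac32(\Delta+3d)$. It remains to use $\|x-y\|^2\le2\Phi$.

(iii): Take a unit vector $v\in K$ and $\varepsilon\in\,]0,1]$. The open ball of radius $\varepsilon\sqrt n$ about $0$ has at least $1/(2\varepsilon)$ disjoint translates along $\mathbb R_+v$ inside the ball of radius $2\sqrt n$. Such translations do not decrease $m$. Hence

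$$\pi_n\{\|x\|<\varepsilon\sqrt n\}\le2e\varepsilon.\tag{28}$$

Combine this with (i) and the inequality $\rho(A)\log(1/\nu(A))\le D(\rho\|\nu)+\log2$. The upper tail is controlled by (13).

(iv): With $R^2=4(\Delta+2d)$, the Cauchy–Schwarz inequality and (13) yield

$$p_{2k}(0,0)\ge\frac{\mathbb P(\|X_k\|\le R\sqrt k)^2}{m\{\|x\|\le R\sqrt k\}}\ge\frac{e^{-R^2/4}}{4Z(k)}.$$

By (16), $p_n(0,x)=p_{2\lfloor n/2\rfloor}(0,0)+o(1/Z(n))$ uniformly on $B$. The upper bound is also contained in (16). $\square$

We now determine exactly when the Gaussian prior in (6) describes the sampler asymptotically.

**Theorem 3.8** *Under the hypotheses of Theorem 3.7, the following hold.*

- (i) *If $\mu_n$ converges to a homogeneous measure along a sequence $n\to\infty$, then $\|\rho_n-\pi_n\|_{\rm TV}\to0$ along that sequence. The same is true with the law of $(X_{n+1},Y_n)$ in place of $\rho_n$.*
- (ii) *$\|\rho_n-\pi_n\|_{\rm TV}\to0$ if and only if every tangent measure of $\pi$ at infinity is homogeneous.*

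*Proof.* (i): It suffices to treat a subsequence as in Proposition 3.6. Let $\kappa$ be the degree of $\mu$. Homogeneity and $\int e^{-\|\xi\|^2/4}d\mu=1$ give

$$\int e^{-\lambda\|\xi\|^2}d\mu=(4\lambda)^{-\kappa/2}\quad\text{and}\quad\int\langle\xi\mid\nabla\vartheta\rangle\,d\mu=-\kappa\int\vartheta\,d\mu\tag{29}$$

for $\lambda>0$ and $\vartheta\in C_c^\infty(\mathcal H)$. For $\psi=\Theta(\|\xi\|^2)$, it follows from (19) and (29) that

$$\sigma_\psi=\big(4\|\xi\|^2\Theta''(\|\xi\|^2)+2\kappa\Theta'(\|\xi\|^2)\big)\mu.$$

Since the measures $h_t\mu$ are probabilities, a cutoff argument extends (27) to $\Theta(r)=e^{-\lambda r}$. Thus $J(t,\lambda)=\int e^{-\lambda\|\xi\|^2}h_t\,d\mu$ is a $C^1$ solution of

$$\partial_tJ=-4\lambda^2\partial_\lambda J-2\kappa\lambda J.$$

By (26), $J(t,\lambda)\to1$ as $t\downarrow0$, locally uniformly in $\lambda$. Integration along the characteristic $s\mapsto\lambda/(1+4\lambda(t-s))$ gives

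$$J(t,\lambda)=(1+4\lambda t)^{-\kappa/2}.\tag{30}$$

This identifies only the radial marginal of $h_t\mu$. Reversibility, in the form of the second inequality in (26), determines the rest. By (29) and the continuity of $h_t$,

$$h_t(0)=\lim_{\lambda\to\infty}(4\lambda)^{\kappa/2}J(t,\lambda)=t^{-\kappa/2}.$$

Using (26), (29), and (30), we conclude that

$$\int\big(h_1-e^{-\|\xi\|^2/4}\big)^2d\mu\le h_2(0)-2J(1,1/4)+2^{-\kappa/2}=0.\tag{31}$$

Local uniform convergence and tightness now give

$$2\|\rho_n-\pi_n\|_{\rm TV}=\int\big|H_n(1,\xi)-e^{-\|\xi\|^2/4}\big|\,d\mu_n\to0.$$

Redrawing $x$ from $S_f(y,\cdot)$ does not increase total variation distance, and it preserves the measure $e^{-\|y\|^2/(4n)}\pi$. The claim about $(X_{n+1},Y_n)$ therefore follows from Proposition 3.1(iii).

(ii): Sufficiency follows from (i) and Proposition 3.4(iii). Conversely, assume that $\|\rho_n-\pi_n\|_{\rm TV}\to0$. Let $\mu$ be a tangent measure and let $h$ be as in Proposition 3.6. Comparing the laws of $x/\sqrt n$ under $\rho_{\lfloor nt\rfloor}$ and $\pi_{\lfloor nt\rfloor}$, we find that, on $\operatorname{supp}\mu$,

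$$h_t(\xi)=\frac{e^{-\|\xi\|^2/(4t)}}{\zeta(t)},\quad\text{where}\quad\zeta(t)=\int e^{-\|\xi\|^2/(4t)}d\mu\quad\text{and}\quad\zeta(1)=1.$$

Since $\operatorname{supp}\sigma_\psi\subset\operatorname{supp}\mu$, this smooth expression may be inserted in (27). At $t=1$, (19) gives

$$\int\psi\Big(\frac{\|\xi\|^2}4-\zeta'(1)\Big)e^{-\|\xi\|^2/4}d\mu=\frac12\int\langle\xi\mid\nabla\psi\rangle\, e^{-\|\xi\|^2/4}d\mu.$$

With $\vartheta=\psi e^{-\|\xi\|^2/4}$, this is the second identity in (29), for $\kappa=2\zeta'(1)\ge0$. Every $\vartheta\in C_c^\infty(E)$ arises by restriction in this way, and $\mu$ is carried by $E$. Hence $\lambda^\kappa\int\vartheta(\lambda\xi)\,d\mu$ has zero derivative in $\lambda$, and $\mu$ is homogeneous. $\square$

**Remark 3.9** We relate these theorems to earlier work.

- (i) For $g=0$ and a proper target, Chen, Chewi, Salim, and Wibisono [6] obtained rates of convergence to $\pi$. Theorem 3.7(i) compares the chain with a moving target, and it holds at all times whether or not $\pi$ is proper. Estimate (13) is a stochastic counterpart of [4, (63)].
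- (ii) The closest analogues of Theorem 3.8 known to us concern heat kernels on manifolds of nonnegative Ricci curvature. Li [16] found their asymptotics under maximal volume growth. Xu [23] studied them through tangent cones at infinity and gave an example in which the normalized kernel has no limit. We borrow this rescaling strategy, as well as the standard derivation of kernel bounds from Wang's inequality.
- (iii) In optimization, comparisons between early stopping and explicit regularization are well established; see [12], which includes problems without minimizers.

## 4 Limit laws for the gap and other statistics

### 4.1 Convergence results

For definable data, the condition in Theorem 3.8 is automatic.

**Theorem 4.1** *Let $f,g\in\Gamma_0(\mathcal H)$ be definable and satisfy (2), let $x_0\in\operatorname{dom}f$, and consider (5).*

- (i) *$\|\rho_n-\pi_n\|_{\rm TV}\to0$.*
- (ii) *For every definable map $\theta\colon\,]0,+\infty[\times\mathcal H^2\to\mathbb R^k$, the vectors $\theta(n,X_n,Y_n)$ converge in distribution in $[-\infty,+\infty]^k$. The limit is that of the laws of $\theta(t,\cdot,\cdot)$ under $\pi_t$ as $t\to+\infty$.*
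- (iii) *If $\pi$ is improper, there is a real number $\kappa\in[1,d]$ such that $\|X_n\|^2/(2\gamma n)$ converges in distribution to the $\chi^2$ law with $\kappa$ degrees of freedom.*
- (iv) *There is $c\in\Gamma_0(\mathcal H)$ such that $Y_n-X_n$ and $Y_n-X_{n+1}$ both converge in total variation to $S_c(0,\cdot)$. Up to additive constants, $c$ is an almost everywhere limit, along a sequence $t\to+\infty$, of*

$$c_t(z)=-\log\int\exp\Big(-f(x)-g(x+z)-\frac{\|x-x_0\|^2}{4\gamma t}\Big)dx.\tag{32}$$

*Here $z$ ranges over $L'=\{y-x\mid(x,y)\in L\}$, and the integral is over $\{x\mid(x,x+z)\in L\}$.*

*Proof.* Integrals of definable functions need not be definable, so we first normalize the measures $\pi_t$ geometrically. We may assume that $N=\dim L\ge1$. Set

$$\Psi_t=\Phi+\|x\|^2/(4t)\quad\text{and}\quad\Omega_t=\{\Psi_t\le\Delta+1\}.$$

The set $\Omega_t$ is compact and convex. It has nonempty interior in $L$ because $\Psi_t(0,b)=\Delta$. Let $U$ be the closed unit ball of $\mathbb R^N$. By John's theorem [13], there is an affine bijection $A_t\colon\mathbb R^N\to L$ with

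$$A_t(U)\subset\Omega_t\subset A_t(NU).\tag{33}$$

By Fact 2.4, we may choose $A_t$ definably in $t$.

Put $u_t=A_t^{-1}(0,b)$, so that $\|u_t\|\le N$. Points at distance $3N$ from $u_t$ are mapped outside $\Omega_t$. Convexity along rays from $u_t$, together with $\Psi_t\ge0$, gives

$$(\forall u\in\mathbb R^N)\quad\Psi_t(A_tu)\ge\frac{\|u\|-4N}{3N}.\tag{34}$$

By Fact 2.4, $\Psi_\infty(u)=\lim_{t\to\infty}\Psi_t(A_tu)$ exists in $[0,+\infty]$ for every $u$, and it is at most $\Delta+1$ on $U$. By (34) and dominated convergence, the image of $\pi_t$ under $A_t^{-1}$ converges in total variation to the probability measure $\nu\propto e^{-\Psi_\infty}du$.

For definable $\theta$, Fact 2.4 also shows that $\theta(t,A_tu)$ converges in $[-\infty,+\infty]^k$ for every $u$. Hence the law of $\theta(t,\cdot,\cdot)$ under $\pi_t$ converges weakly in that space.

(i) and (ii): Taking $\theta=x/\sqrt t$ and using (12), we see that $\mu_t$ converges vaguely to some $\mu$ as $t\to+\infty$ through real values. By Proposition 3.4(iii), $\zeta(\lambda)=\lim Z(\lambda t)/Z(t)$ exists and is positive. This function is multiplicative and nondecreasing, so $\zeta(\lambda)=\lambda^{\kappa/2}$ for some $\kappa\ge0$. Passing to the vague limit in

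$$\mu_t(\sqrt\lambda\,\cdot)=\frac{Z(\lambda t)}{Z(t)}\,\mu_{\lambda t}$$

shows that $\mu$ is homogeneous of degree $\kappa$. Theorem 3.8 gives (i), and (ii) follows.

(iii): By (29), $\|\xi\|^2/2$ has Laplace transform $(1+2\lambda)^{-\kappa/2}$ under $e^{-\|\xi\|^2/4}\mu$. Estimate (28) gives $\kappa\ge1$. Since $\Phi\ge\|x-y\|^2/2$, we have $Z(t)=O(t^{d/2})$, whence $\kappa\le d$.

(iv): Let $\delta(x,y)=y-x$ and $\delta_t=\delta\circ A_t$. On $U$ we have $\|\delta_t\|^2\le2(\Delta+1)$. The definable family of affine maps $\delta_t$ therefore converges to an affine map $\delta_\infty\colon\mathbb R^N\to L'$.

For $t\ge1$, $\delta_t(NU)\supset\delta(\Omega_1)$, and the latter set has nonempty interior in $L'$. Hence $\delta_\infty$ is surjective. Using a right inverse, we can write $\delta_t=\delta_\infty\circ I_t$ with affine maps $I_t\to\operatorname{Id}$. As $\nu$ has a density, its images under $I_t$ converge to it in total variation. Thus the law of the gap under $\pi_t$ converges in total variation, and Theorem 3.8(i) transfers the limit to both gap sequences.

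In the original variables, this law has density proportional to $e^{-c_t(z)-\|z\|^2/(2\gamma)}$ on $L'$. The function $c_t$ is convex, because marginals of log-concave functions are log-concave [18]. Absorb the normalizing constants into $c_t$ and choose a sequence along which the densities converge almost everywhere. The upper limit of the $c_t$ is convex and finite on a set of positive measure, hence proper. Its lower semicontinuous hull differs from it on a null set and is the required $c$. $\square$

When impropriety is confined to the directions in $E$, the limit is explicit and definability is unnecessary. Let $P_E$ be the projector onto $E$, and set

$$V_n=P_E(X_n-x_0),\qquad W_n=(X_n-V_n,Y_n-V_n),\qquad\overline\Phi(x,y)=\inf_{v\in E}\Phi(x+v,y+v).$$

The vector $W_n$ lies in $L_0=\{(x,y)\in L\mid P_E(x-x_0)=0\}$.

**Theorem 4.2** *In addition to the hypotheses of Theorem 3.7, suppose that $e^{-\overline\Phi}$ is integrable on $L_0$, and let $\overline\pi$ be the probability measure that it defines.*

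- (i) *$\|\rho_n-\pi_n\|_{\rm TV}\to0$, and $Z(t)/t^{(\dim E)/2}$ has a positive finite limit.*
- (ii) *$(V_n/\sqrt{2\gamma n},W_n)$ converges in total variation to $\mathcal N_K\otimes\overline\pi$, where $\mathcal N_K$ is the standard Gaussian measure on $E$ conditioned on $K$.*
- (iii) *For every bounded Borel function $\vartheta$ on $L_0$,*

$$\frac1n\sum_{k=1}^n\vartheta(W_k)\to\int\vartheta\,d\overline\pi\quad\text{in mean square.}\tag{35}$$

*Proof.* (i) and (ii): Write $(x,y)=w+\sqrt{2t}\,(\eta,\eta)$ with $w\in L_0$ and $\eta\in E$. If $\eta$ is in the relative interior of $K$, then $\sqrt{2t}\,\eta-v\in K$ for each $v\in E$ and large $t$. Hence $\Phi(x,y)\to\overline\Phi(w)$. If $\eta\notin K$, then $\Phi(x,y)\to+\infty$ by Proposition 3.4(i).

In these coordinates, $e^{-\Psi_t}$ thus converges almost everywhere to $1_K(\eta)e^{-\|\eta\|^2/2-\overline\Phi(w)}$. It is dominated by $e^{-\|\eta\|^2/2-\overline\Phi(w)}$. This gives the asymptotics of $Z$, and it proves (ii) with $\pi_n$ in place of $\rho_n$. In particular, the only tangent measure is a multiple of Lebesgue measure on $K$, so Theorem 3.8 applies.

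(iii): We may assume that $\int\vartheta\,d\overline\pi=0$. Set $a_k(x)=\mathbb E_x\vartheta(W_k)$. We claim that, for every $R$,

$$\sup_{\|x\|\le R\sqrt k}|a_k(x)|\to0.\tag{36}$$

Take points $z_k$ with $\|z_k\|\le R\sqrt k$. By (13), it suffices to show, for $\chi\in C_c(\mathcal H)$, that

$$\mathbb E_{z_k}\big[\vartheta(W_k)\chi(X_k/\sqrt k)\big]=\int\vartheta(w)\,\Big[\chi(\xi)Z(k)p_k(z_k,\sqrt k\,\xi)e^{\|\xi\|^2/4}\Big]\,d\pi_k\to0,$$

where $\xi=x/\sqrt k$. By (16), the functions in brackets are relatively compact in the uniform norm. Under $\pi_k$, the vector $\xi-\sqrt2\,\eta$ tends to $0$ in probability, and the law of $(\eta,w)$ tends to $\mathcal N_K\otimes\overline\pi$ in total variation. This proves (36).

For $j<l$, the Markov property gives

$$\mathbb E[\vartheta(W_j)\vartheta(W_l)]=\mathbb E[\vartheta(W_j)a_{l-j-1}(X_{j+1})].$$

Fix $\varepsilon>0$. By (13) and (36), this tends to $0$ uniformly over $j<l\le n$ with $l-j\ge\varepsilon n$. The remaining pairs contribute $O(\varepsilon)$ to the second moment of the average. $\square$

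### 4.2 A counterexample

By Theorem 3.7(ii), the gaps are always tight. Unlike their deterministic counterparts, they need not converge.

**Theorem 4.3** *There are a closed convex set $C\subset\mathbb R^3$ and a plane $D$, both containing $0$, with the following property. For the indicator functions $f=\iota_C$ and $g=\iota_D$, with $\gamma=1$ and $x_0=0$, the gaps $Y_n-X_n$ do not converge in distribution, and $\|\rho_n-\pi_n\|_{\rm TV}\not\to0$.*

*Proof.* Let $\ell_j(u)=u$ for even $j$ and $\ell_j(u)=1-u$ for odd $j$. On $[0,+\infty[\times[0,1]$, define the continuous concave function

$$\omega(t,u)=\sum_{j\ge1}j!\,\min\{t/(j!)^4,\ \ell_j(u)\}.$$

Set

$$C=\{(t,s,u)\mid t\ge0,\ 0\le u\le1,\ |s|\le\omega(t,u)\}\quad\text{and}\quad D=\mathbb R^2\times\{0\}.\tag{37}$$

Then $m$ is proportional to $1_Ce^{-u^2/2}dt\,ds\,du$.

Let $R_k=k(k!)^4$, and let $k\to\infty$ with fixed parity, so that $\ell_k=\ell$ is fixed. In $\omega(R_k\tau,u)/k!$, the terms with $j<k$ contribute $O(1/k)$, and those with $j>k$ contribute at most $2k\tau/(k+1)^3$. Hence, for $\tau>0$,

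$$\omega(R_k\tau,u)/k!\to\ell(u)\quad\text{and}\quad\omega(R_k\tau,u)/k!\le2+\tau.$$

Put $n_k=R_k^2$. By dominated convergence, the law of $(\tau,\sigma,u)=(t/R_k,s/k!,u)$ under $\pi_{n_k}$ converges to the law with density proportional to

$$1_{\{\tau>0,\ 0\le u\le1,\ |\sigma|\le\ell(u)\}}\,e^{-\tau^2/4-u^2/2}.$$

The corresponding tangent measure is a multiple of Lebesgue measure on a half-line, so Theorem 3.8(i) applies along $(n_k)$. The third coordinate of $X_{n_k}-Y_{n_k}$ therefore has a limiting density on $[0,1]$. It is proportional to $ue^{-u^2/2}$ for even $k$ and to $(1-u)e^{-u^2/2}$ for odd $k$. This proves the first assertion.

Repeat the computation with $R_k=(k!)^4$ and $k$ even. The limit $\ell(u)$ is replaced by $\min\{\tau,u\}$. The tangent measure has density proportional to $\int_0^1\min\{\tau,u\}e^{-u^2/2}du$ on the half-line. This function vanishes at $0$ and is a positive constant for $\tau\ge1$, so the measure is not homogeneous. Apply Theorem 3.8(ii). $\square$

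**Remark 4.4** Three points deserve mention.

- (i) In [4, (56)], the limiting gap is the proximal point at $0$ of the closure of $z\mapsto\inf_x(f(x)+g(x+z))$. Theorem 4.1(iv) has the same form. The infimum becomes a renormalized integral, and the proximity operator becomes a proximal kernel.
- (ii) The number $\kappa$ need not be an integer. For the semialgebraic choice $\omega(t,u)=\sqrt{tu}$ in (37), the same computation gives $\kappa=3/2$. The limiting density of $u$ is then proportional to $\sqrt u\,e^{-u^2/2}$.
- (iii) Theorem 4.1(ii) concerns distributions and does not imply convergence of time averages to constants. For $f=g=0$ on $\mathbb R$, the proportion of time spent on the positive half-line obeys the arcsine law.

### 4.3 Application to probit regression

Let $A\in\mathbb R^{d\times p}$ have full column rank, let $\sigma_1,\dots,\sigma_d\in\{-1,1\}$ be the observed responses, and let $\mathsf N$ be the standard normal distribution function. The probit likelihood is $\prod_i\mathsf N(\sigma_i(A\beta)_i)$. Set $O=\{y\mid(\forall i)\ \sigma_iy_i\ge0\}$.

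With a flat prior, the Albert–Chib sampler [2] draws $Y_n$ from $\mathcal N(A\beta_n,\operatorname{Id})$ conditioned on $O$, and then draws

$$\beta_{n+1}\sim\mathcal N\big((A^\top A)^{-1}A^\top Y_n,\ (A^\top A)^{-1}\big).$$

This is (5) for $X_n=A\beta_n$, $f=\iota_{\operatorname{ran}A}$, $g=\iota_O$, and $\gamma=1$. Here $K=O\cap\operatorname{ran}A$, and the data are called separated if $K\ne\{0\}$. Roy and Hobert [19] proved geometric ergodicity when the posterior is proper. The next result also covers separated data. Set $I=\{i\mid(\forall v\in K)\ v_i=0\}$.

**Corollary 4.5** *For every design of full column rank, all responses, and every $\beta_0\in\mathbb R^p$, the following hold.*

- (i) *The total variation distance between the law of $\beta_n$ and the posterior under Zellner's prior $\mathcal N(0,2n(A^\top A)^{-1})$ tends to $0$.*
- (ii) *$A\beta_n/\sqrt{2n}$ converges in distribution to $\mathcal N_K$.*
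- (iii) *The vector $((A\beta_n)_i)_{i\in I}$ converges in total variation to the probability measure with density proportional to $\prod_{i\in I}\mathsf N(\sigma_iz_i)$ on its range. Time averages of bounded Borel functions of this vector converge in mean square to their expectations under that measure.*
- (iv) *The expected number of visits of $(\beta_n)$ to an open ball is infinite if and only if $\dim\operatorname{span}K\le2$.*

*Proof.* Choose $\bar v\in K$ with $\sigma_i\bar v_i>0$ for every $i\notin I$. If $v\in\operatorname{ran}A$ and $\sigma_iv_i\ge0$ for $i\in I$, then $v+s\bar v\in K$ for large $s$, so $v\in E$. It follows that $E=\{v\in\operatorname{ran}A\mid(\forall i\in I)\ v_i=0\}$ and that

$$\overline\Phi(x,y)=\iota_{\operatorname{ran}A}(x)+\sum_{i\in I}\iota_{[0,+\infty[}(\sigma_iy_i)+\tfrac12\|x-y\|^2$$

has no nonzero direction of recession in $L_0$. Thus $e^{-\overline\Phi}$ is integrable there, and Theorem 4.2 applies.

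Integrating out $y$ identifies the first marginal of $\pi_n$ with the posterior under the prior $\mathcal N(\beta_0,2n(A^\top A)^{-1})$. By Proposition 3.1(iii), the center may be moved to $0$, which gives (i). Items (ii) and (iii) follow from Theorem 4.2(ii)&(iii), after integrating $y$ out of $\overline\pi$. Item (iv) follows from Theorem 4.2(i) and Theorem 3.7(iv). $\square$

The limit in (iii) is the flat-prior posterior based on the unseparated observations alone. It is a Bayesian analogue of the limiting conditional model used in [9] when no maximum likelihood estimate exists.
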